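# When Can Polynomial Safety Controllers Be Learned? A Sharp Decidability Threshold for Systems with Three or More States

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data-driven sum-of-squares (SOS) methods search for a polynomial *robust control barrier certificate (R-CBC)* and a polynomial *robust safety controller (R-SC)*, but a failed search is inconclusive. This paper asks when a conclusive method exists. We consider discrete-time input-affine polynomial systems with $n$ states, $m\le n$ inputs, box constraints and bounded disturbances, known through one trajectory with a full-rank regressor. The controller may switch among $q$ polynomial laws, and one certificate must serve all data-consistent systems. A method is *complete* if, for any given margin, it returns such a design or shows that none tolerates disturbances larger by that margin. For $n\ge3$, we prove that a complete method exists *if and only if* $2q\ge n+3$ or $m=q=1$. For $n\le2$, one exists except possibly when $n=q=2$. In particular, single-law design with three states and two inputs is undecidable and has no computable degree bound, even for a fixed specification and margin. With $n+1$ laws, degrees quadratic in the inverse margin match every certified controller up to that margin.

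## I. Introduction

Safety-critical systems must often be controlled without a reliable model. Barrier certificates [2] suit this task because their defining inequalities can be imposed on all systems that explain the measurements. This has led to many data-driven methods for polynomial systems, including [3], [4]; see the survey [5].

Akbarzadeh, Ashoori and Lavaei [1] design a quadratic R-CBC and a polynomial R-SC from one disturbed trajectory of a discrete-time input-affine system. Their conditions are only sufficient, and they identify higher-degree certificates as a basic difficulty in discrete time. The model-based convex design in [6] also uses quadratic certificates. This leaves a question about the whole approach: can *any* method find a polynomial certificate and controller when they exist, and stop when they do not?

Earlier results suggest that it can, given a robustness margin. Margins make safety verification decidable [7], guarantee that barrier certificates exist [8], and make finite abstractions complete for synthesis [9]. However, abstractions produce discontinuous controllers, while continuous ones face topological obstructions [10], [11]. These works do not determine whether the obstructions can be detected, or how much switching is needed to make them detectable.

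**Primary Contributions.** We answer the question for controllers that switch among $q$ polynomial laws, where $q=1$ is the case of [1]. We assume box constraints and a full-rank regressor, require one certificate for all data-consistent systems, and allow a disturbance margin.

- A complete method exists if $2q\ge n+3$. It also exists for a single law if $m=1$ or $n=2$ (Theorem 2).
- In every other case with $n\ge3$, no complete method and no computable degree bound exist (Theorem 3). Only $n=q=2$ remains open.
- With $n+1$ laws, polynomial designs of explicitly bounded degree match arbitrary certified controllers up to the margin (Theorem 1). For $n\ge3$, fewer laws do not suffice (Section V).

Several ideas come from topology and group theory. Counting continuous laws through joins is due to Schwarz [12] and underlies Farber's theory of motion planning [13]. Čadek et al. [14] encoded Diophantine equations by Whitehead products, and Franek and Krčál [15] derived a related threshold for robust roots of equations. Their instances are abstract complexes, whereas our sharp threshold requires instances that fit in the state space and arise from input-affine dynamics. Multiplication by commuting words is due to Büchi and Senger [18]; see [19] for groups. Word equations were applied to planar curves in [23]. Our algorithms call the decision procedures of [16], [17].

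## II. System Description

### A. Notation

The closed Euclidean unit ball is $\mathbb B$, and $\operatorname{dist}_\infty$ is distance in the maximum norm. A *box* is a product of nondegenerate compact intervals with rational endpoints. Inequalities and maxima of vectors are componentwise, and $\mathbf 1_J$ is the indicator vector of $J$.

For a cell $\tau$ of a cubical or simplicial complex, $\mu_\tau(x)$ is the coordinate of $x$ at the barycenter of $\tau$ in the barycentric subdivision. The cells with $\mu_\tau(x)>0$ form a chain and are faces of every cell containing $x$.

*Tarski's procedure* decides first-order statements over the reals and returns algebraic witnesses [21]. For standard homotopy theory, see [22].

### B. Discrete-Time Input-Affine Polynomial Systems

**Definition 1 (dt-IAPS).** A discrete-time input-affine polynomial system is

$$x^+=\tilde A z(x,u)+w,\qquad z(x,u)=[\mathcal R(x);\mathcal G(x)u].\tag{1}$$

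Here $x$ lies in a box $X\subset\mathbb R^n$, $u\in U=[-1,1]^m$ with $1\le m\le n$, and $\|w\|\le\varepsilon$. The dictionaries $\mathcal R,\mathcal G$ consist of monomials, and $\tilde A$ is unknown.

A specification $\Upsilon=(X_0,X_1)$ consists of disjoint initial and unsafe subsets of $X$, each a finite union of boxes. An *instance* comprises $X$, $\Upsilon$, the dictionaries, a rational $\varepsilon>0$, and one finite rational trajectory of (1) for which $[z(x(t),u(t))]_{t<T}$ has full row rank. Set

$$\Sigma=\{\tilde A:\|x(t+1)-\tilde Az(x(t),u(t))\|\le\varepsilon\ \text{ for all }t<T\},$$

$$\Gamma(x,u)=\{\tilde Az(x,u):\tilde A\in\Sigma\}.$$

The rank condition, which unlike that of [1] includes the input rows, makes the convex set $\Sigma$ compact. We can therefore compute an integer $L\ge1$ that is a Lipschitz constant of $\tilde Az$ on $X\times U$ for all $\tilde A\in\Sigma$.

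### C. Robust Control Barrier Certificates

**Definition 2 (Design).** A *$q$-law design at level $r$* consists of an R-CBC $\mathcal B:X\to[0,\infty)$, laws $k_1,\dots,k_q:X\to U$, and constants $0<\gamma_1<\gamma_2$, $\lambda\in(0,1]$, $0\le c\le\gamma_2(1-\lambda)$, such that:

- $\mathcal B\le\gamma_1$ on $X_0$ and $\mathcal B\ge\gamma_2$ on $X_1$;
- whenever $\mathcal B(x)<\gamma_2$, there is an $i$ for which every $y\in\Gamma(x,k_i(x))+r\mathbb B$ satisfies $y\in X$ and $\mathcal B(y)\le\lambda\mathcal B(x)+c$.

The R-SC applies the first such law. A design is *continuous* if its laws are continuous, and *polynomial* if $\mathcal B$ and the laws are polynomials.

The constant $c$ replaces the disturbance term of [1] by its upper bound, which is all that the safety proof there uses. Indeed, $C=\{\mathcal B<\gamma_2\}$ satisfies

$$X_0\subseteq C\subseteq X\setminus X_1,\qquad \forall x\in C\ \exists i:\ \Gamma(x,k_i(x))+r\mathbb B\subseteq C.\tag{2}$$

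Thus a design at level $\varepsilon$ guarantees safety for all time. Conversely, (2) gives a design: take $\mathcal B=2$ on $C$ and $\mathcal B=4$ elsewhere, with

$$\gamma_1=c=2,\qquad\gamma_2=4,\qquad\lambda=\tfrac12.\tag{3}$$

> **Problem 1.** Fix $n,m,q$. Given an instance and a rational margin $\eta\in(0,1]$, either return a polynomial $q$-law design at level $\varepsilon$, or report correctly that none exists at level $\varepsilon+\eta$.

## III. Data-Driven Construction of R-CBCs and R-SCs

We first discretize, as in [9], while retaining the continuity of the laws. Fix $r>0$ and put $h=\eta/(7L)$. Divide $X$ and $U$ into cubical grids of diameter at most $h$, so that $X_0$ and $X_1$ are unions of cubes. The side $h_0$ of the state grid can be chosen with $1/h_0=O(1/h)$. In this section, implied constants depend only on $X$, $\Upsilon$ and $m$.

A *candidate* is a union $C$ of cubes with $X_0\subseteq C\subseteq X\setminus X_1$. A pair $(x,u)$ has *slack $j$* if

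$$\Gamma(x,u)+(r+jLh)\mathbb B\subseteq C.$$

Moving $x$ or $u$ by at most $h$ costs at most one unit of slack.

For a cube $\sigma\subseteq C$ with center $x_\sigma$, let $E_\sigma$ be the union of the input cubes whose centers have slack 4 at $x_\sigma$. Every pair in $\sigma\times E_\sigma$ then has slack 2. For all other cubes, let $E_\sigma=U$. For each cell $\tau$ of the grid, define

$$E_\tau=\bigcap_{\text{cubes }\sigma\supseteq\tau}E_\sigma,\qquad Y_\tau=\{(u_1,\dots,u_q)\in U^q:\ u_i\in E_\tau\text{ for some }i\}.$$

A *selection* is a map $k=(k_1,\dots,k_q):X\to U^q$ with $k(\tau)\subseteq Y_\tau$ for all $\tau$.

**Lemma 1.** (i) The laws of any design at level $r+\eta$ form a selection for some candidate.

(ii) Suppose continuous laws $k_i:X\to U$ provide, at each point $x$ of a candidate $C$, a pair $(x,k_i(x))$ of slack 2. Then a polynomial $q$-law design at level $r$ exists. If the laws are $O(1/h)$-Lipschitz, its certificate can have degree $O(1/h)$ and its laws degree $O(1/h^2)$.

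*Proof.* (i) Let $C$ be the union of the cubes contained in the invariant set (2). It contains $X_0$, and also every point whose $h$-ball lies in that set. Hence each $x\in C$ has a law with slack 6. Passing to cube centers leaves slack 4, so the value of this law lies in $E_\sigma$ for every $\sigma\ni x$. Points outside $C$ impose no constraint.

(ii) Define $\chi:X\to X$ coordinatewise by sending points within $h_0/4$ of a grid value to that value and interpolating linearly. This map is 2-Lipschitz, moves points by at most $h$, and sends
$$C^+=\{x\in X:\operatorname{dist}_\infty(x,C)\le h_0/4\}$$
into $C$. Choose polynomials $X\to U$ within $h$ of $k_i\circ\chi$, by approximating and then scaling slightly toward zero. At every point of $C^+$, one of them has slack 0.

Choose a polynomial $\mathcal B$ within 1 of $1+4\min\{1,4\operatorname{dist}_\infty(x,C)/h_0\}$. It is nonnegative, at most 2 on $C$, and at least 4 outside $C^+$, hence on $X_1$. Definition 2 holds with (3). The degree bounds follow from Jackson's theorem, by which the approximation error is of the order of the Lipschitz constant divided by the degree. ∎

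Every continuous selection satisfies (ii). Consequently, a continuous design yields a polynomial design at every smaller positive level.

**Theorem 1 (Degree Bounds).** If any design at level $\varepsilon+\eta$ exists, with no regularity assumed, then there is a polynomial $(n+1)$-law design at level $\varepsilon$ with

$$\deg\mathcal B=O(L/\eta),\qquad\deg k_i=O\big((L/\eta)^2\big).$$

If $m=1$ and a continuous one-law design at level $\varepsilon+\eta$ exists, the same bounds hold with one law.

*Proof.* Apply Lemma 1(i) with $r=\varepsilon$. Every $E_\tau$ is nonempty, so choose $u_\tau\in E_\tau$. With $q=n+1$, put

$$k_i(x)=\sum_{\dim\tau=i-1}\min\{1,q\mu_\tau(x)\}\,u_\tau,\qquad i=1,\dots,q.\tag{4}$$

At most one summand is nonzero, so $k_i(x)\in U$. If $x\in\sigma$, some face $\tau$ of $\sigma$ has $\mu_\tau(x)\ge1/q$. The corresponding law then equals $u_\tau\in E_\sigma$.

For $m=q=1$, a continuous selection maps each cube $\sigma$ onto an interval in $E_\sigma$. Multilinear interpolation of its vertex values stays in that interval.

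Both constructions are $O(1/h)$-Lipschitz, so Lemma 1(ii) applies. ∎

For other values of $m$ and $q$, we use two published algorithms.

**(A)** [16] Let $(\mathsf X,\mathsf A)$ be a cellular pair of finite diagrams of simplicial sets. Let $\mathsf Y$ be a finite diagram of $\nu$-connected simplicial sets, with $\nu\ge1$ and $\dim\mathsf X\le2\nu$. The set of homotopy classes of extensions to $\mathsf X$ of a given map $\mathsf A\to\mathsf Y$ is computable. In particular, its nonemptiness is decidable.

**(B)** [17] Solvability of a finite system of equations in a finitely generated free group is decidable when the unknowns are restricted to given rational subsets. Cosets of finitely generated subgroups are such subsets.

**Theorem 2 (Complete Design).** An algorithm solves Problem 1 in each of the following cases:

1. $m=q=1$;
2. $2q\ge n+3$;
3. $n=m=2$ and $q=1$.

Its negative answer excludes all continuous $q$-law designs at level $\varepsilon+\eta$.

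*Proof.* Take $r=\varepsilon$. It suffices to give a decidable test on candidates that is passed whenever a continuous selection exists, and that implies the hypothesis of Lemma 1(ii). If all candidates fail, Lemma 1(i) justifies a negative answer. If one passes, Tarski's procedure finds a design by trying successive degrees. We reject at once any candidate with an empty $E_\tau$.

*Case 1.* Test for vertex values whose convex hull, on each cube $\sigma$, lies in $E_\sigma$. This is a first-order statement. By the proof of Theorem 1, it is equivalent to the existence of a continuous selection.

*Case 2.* Since $U$ is contractible, $(U,E_\tau)$ is homotopy equivalent to the pair formed by the cone on $E_\tau$ and its base. Therefore $Y_\tau$ is homotopy equivalent to the join of $q$ copies of $E_\tau$, and is $(q-2)$-connected.

Let $SY_\tau$ be its unreduced suspension. Test for compatible maps

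$$\tau\times[0,1]\longrightarrow SY_\tau\tag{5}$$

that send the two ends to the two poles. After triangulation, the domains form a cellular pair of diagrams over the poset of cells: each simplex is attached at the smallest $\tau$ whose cylinder contains it. The targets are $(q-1)$-connected, $q\ge2$, and $n+1\le2(q-1)$. Thus (A) decides the test.

A continuous selection gives (5) by suspension. Conversely, (5) gives compatible maps $\tau\to P_\tau$, where $P_\tau$ is the space of paths between the poles. By the Freudenthal theorem, the natural inclusion $Y_\tau\subset P_\tau$ is $(2q-3)$-connected, and $n\le2q-3$. In order of increasing dimension, we can therefore deform the map on each cell into $Y_\tau$, relative to its boundary. Each deformation extends over the larger cells by homotopy extension. The result is a continuous selection.

*Case 3.* Compute some $\tilde A_0\in\Sigma$. Test for a continuous $k$ on the one-skeleton of $C$, with $k(\tau)\subseteq E_\tau$, such that for every square $\sigma\subseteq C$ the loop

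$$\partial\sigma\ni x\longmapsto\tilde A_0z(x,k(x))\tag{6}$$

contracts in $C$. A continuous selection passes this test.

To decide it, enumerate a component of $E_v$ for each vertex $v$ and fix a rational point in it. We may drag $k(v)$ to that point without affecting the test. Fix base points and connecting paths in the components of $C$. Their fundamental groups are free, so we work in their free product.

For an edge $e$, the possible paths in $E_e$ give either no element of this group or a coset of the image of $\pi_1(E_e)$. The coset is computable: image paths stay at least $Lh$ from the complement of $C$, so nearby polygonal paths represent them. Each condition (6) is an equation in four edge unknowns, and (B) applies.

Now suppose the test is passed, and fix $\sigma$. Consider the convex family of affine maps

$$\mathcal F=\{u\mapsto\tilde Az(x_\sigma,u)+w:\ \tilde A\in\Sigma,\ \|w\|\le\varepsilon+3Lh\}.$$

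Put $f_0(u)=\tilde A_0z(x_\sigma,u)$ and
$$E=\{u\in U:f(u)\in C\text{ for all }f\in\mathcal F\}\supseteq E_\sigma.$$
Let $P$ be the component of $E_\sigma$ containing the loop $\ell=k|_{\partial\sigma}$. Sliding the state to $x_\sigma$ in (6) shows that $f_0\circ\ell$ contracts in $C$. We claim that $\ell$ contracts in $E$.

Let $H$ be a hole of $P$, that is, a bounded component of $\mathbb R^2\setminus P$. Then $H\subset U$. If $H\not\subseteq E$, some $f\in\mathcal F$ takes a value $o\notin C$ in $H$. No member of $\mathcal F$ takes that value on $\partial H\subseteq P$. Any member that takes it in $H$ is invertible, since otherwise the preimage of $o$ contains a line meeting $\partial H$.

Thus $f$ has Brouwer degree $\pm1$ on $H$ at $o$. By convexity of $\mathcal F$, so does $f_0$. Hence $f_0$ is invertible, and some $p_H\in H$ has $f_0(p_H)\notin C$.

Add to $P$ all holes contained in $E$, obtaining $P'\subseteq E$. The inclusion of a connected compact planar polyhedron into the plane punctured once in each of its holes is a homotopy equivalence. If no hole remains, $P'$ is contractible. Otherwise, $f_0^{-1}$ carries the contraction of $f_0\circ\ell$ to one avoiding all $p_H$. In either case $\ell$ contracts in $P'$, proving the claim.

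We can therefore extend $k$ over $\sigma$ with values in $E$. These values have slack 3 at $x_\sigma$, hence slack 2 throughout $\sigma$. Tietze's theorem extends $k$ from $C$ to $X$, as required. ∎

> **Algorithm 1: Complete data-driven design**
>
> **Require:** An instance, a margin $\eta$, and $(n,m,q)$ as in Theorem 2.
> 1. Compute $L$ and the grids.
> 2. For each candidate, compute the sets $E_\tau$ and run the corresponding test.
> 3. If every candidate fails, report that no continuous $q$-law design at level $\varepsilon+\eta$ exists.
> 4. Otherwise, increase the degree until a design at level $\varepsilon$ is found.

**Remark 1.** Algorithm 1 is exhaustive, and we make no claim of efficiency. If the set $C$ in (2) is convex, so are the sets of safe inputs. Any margin then allows the laws to be blended by a partition of unity. This explains why the quadratic certificates of [1] do not meet the obstructions below.

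## IV. Limits of Data-Driven Construction

We now let $n\ge3$ and encode integer equations in the first step of a trajectory. Consider two families of integer unknowns, $\alpha_i$ and $\beta_j$. A *bilinear system* consists of equations of three kinds:

- an unknown equals 1;
- a sum of two or three distinct unknowns from one family equals 0;
- $\alpha_i\beta_j+\alpha_{i'}\beta_{j'}=0$.

No unknown may occur twice among the equations of the third kind.

**Lemma 2.** Solvability of bilinear systems is undecidable.

*Proof.* The second kind provides negatives, copies and sums. With $\alpha_{i'}=1$, the third provides products. If also $\beta_j=1$, it transfers a value between the families. Thus every Diophantine equation reduces to a bilinear system, and Matiyasevich's theorem [20] applies. ∎

### A. From Labelled Complexes to Trajectories

A *template* has a setting $\theta\in[0,2]^p$, a window $W(\theta)$, a landing map $\Psi(\theta,v)\in\mathbb R^n$ that is affine in $v$, and a compact obstacle $O$. A value $v$ is *free at $\theta$* if $v\in W(\theta)$ and $\Psi(\theta,v)\notin O$.

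**Template I** uses two inputs and has $p=6$:

$$W(\theta)=[\tfrac74-\theta_1,\theta_2+\tfrac14]\times[\tfrac74-\theta_3,\theta_4+\tfrac14],$$

$$\Psi(\theta,(v',v''))=\big(v',\,v'',\,\theta_5(\tfrac32-v')+\theta_6(v'-\tfrac12),\,0,\dots,0\big).$$

With $p_a=(\frac12,\frac12)$ and $p_b=(\frac32,\frac32)$, its obstacle is $O=\{(p_a,0),(p_b,0)\}$. Thus $p_a$ is blocked exactly when $\theta_5=0$, and $p_b$ exactly when $\theta_6=0$.

**Template II** uses one input and an integer $d$ with $1\le d\le n-2$. It has $p=d+3$ and

$$W(\theta)=[2-\theta_1,\ d+2+\theta_{d+3}],\qquad\Psi(\theta,v)=(v,\theta_2,\dots,\theta_{d+2},0,\dots,0).$$

Its obstacle consists of the points $y\in[0,d+4]^n$ satisfying one of the following:

- $|y_1-j|\le\frac12$ and $y_j=0$, for some $2\le j\le d+2$;
- $y_1\in\{\frac32,\frac52,\dots,d+\frac32\}$ and $y_2\le1$;
- $y_1\in\{\frac52,\frac72,\dots,d+\frac52\}$ and $y_3\le1$.

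Call $(j-\frac12,j+\frac12)$ *lane $j$*. At the setting $\mathbf 1_J$, every free value lies in a lane indexed by $J$, and every integer in $J$ is free.

In both templates, increasing $\theta$ keeps free values free. At the *top setting* $(2,\dots,2)$, the whole window is free.

A *labelling* is a rational triangulation of an $n$-cube with settings $\theta^\tau\in\{0,1,2\}^p$. We require windows with nonempty interior, and $\theta^\tau\le\theta^\sigma$ whenever $\tau\subseteq\sigma$. A *$q$-solution* consists of continuous functions $v_1,\dots,v_q$ such that, for every simplex $\tau$ and every $x\in\tau$, some $v_i(x)$ is free at $\theta^\tau$. It is *standard* if that value can always be chosen in a closed cell of the integer lattice that is entirely free at $\theta^\tau$.

**Lemma 3 (Realization).** Fix $n$, $m$ and a template using at most $m$ inputs. There are $X$, $\Upsilon$ and a rational $\rho\in(0,\frac15]$ with the following property. For any rational $0<\varepsilon\le\rho/5$, one can compute from a labelling an instance such that, for every $q$:

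(i) a standard $q$-solution gives a polynomial $q$-law design at level $\rho$;

(ii) a continuous $q$-law design at level $\varepsilon$ gives a $q$-solution.

*Proof.* There are finitely many pairs consisting of an integer setting and a lattice cell free at that setting. By compactness, we can choose $\rho$ so that their landing points, at that or any larger setting, have $\operatorname{dist}_\infty\ge5\rho$ from $O$. We require the same of the origin.

Put $R=n+4$ and $M=R+n$, and define

$$X=[-M,M]^n,\quad X_0=[R+1,R+2]^n,\quad X_1=O+[-\rho,\rho]^n,\quad Z=[-R,R]^n.$$

All landing points lie in $[1-R,R-1]^n$. Place the labelling on $X_0$ and set

$$\theta(x)=\max_\tau\ \min\{1,(2n+2)\mu_\tau(x)\}\,\theta^\tau.$$

Then $\theta(x)\le\theta^\sigma$ for $x\in\sigma$. Let $\chi(x)$ be the point with barycentric coordinates proportional to $\max\{0,\mu_\tau(x)-1/(2n+2)\}$. The map $\chi$ is continuous, and the largest $\tau$ with a positive coordinate satisfies

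$$\chi(x)\in\tau,\qquad\theta(x)\ge\theta^\tau.\tag{7}$$

*Dynamics.* Define an input-affine reference map $\Phi$ on disjoint compact sets as follows.

- On $X_0$, let $\Phi(x,u)=\Psi(\theta(x),v)$, where $v$ is obtained by scaling the first one or two inputs affinely onto $W(\theta(x))$.
- On $Z$, let $\Phi=(Mu_1,0,\dots,0)$.
- On $X\cap\{x_1=-R-j\}$, for $1\le j<n$, let $\Phi=(x_1-1,Mu_1,x_2,\dots,x_{n-1})$.
- On $X\cap\{x_1=-M\}$, let $\Phi=(Mu_1,x_2,\dots,x_n)$.

This map is continuous and semialgebraic, and it preserves rationality. It sends $X_0\times U$ into $Z$. From $Z$, it can reach any rational point of $X$ in $n+1$ steps.

By the Weierstrass theorem and Tarski's procedure, we can find full monomial dictionaries and a rational $\tilde A_0$ with $\|\tilde A_0z-\Phi\|\le\varepsilon$ on the domain of $\Phi$.

*Data.* Let $G=(X_0\times U)\cup(Z\times\{0\})$. Markov's polynomial inequality gives a computable finite rational grid $G_0\subset G$ such that, for every matrix $\Delta$,

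$$\max_G\|\Delta z\|\le2\max_{G_0}\|\Delta z\|.\tag{8}$$

Run one trajectory of $\Phi$ through all pairs in $G_0$. It is a trajectory of (1) with matrix $\tilde A_0$, and (8) implies the rank condition. Every $\tilde A\in\Sigma$ has $\|(\tilde A-\tilde A_0)z\|\le2\varepsilon$ on $G_0$. Therefore

$$\|\tilde Az-\Phi\|\le5\varepsilon\le\rho\quad\text{on }G.\tag{9}$$

*Proof of (i).* On $X_0$, let $k_i(x)$ produce the point of $W(\theta(x))$ nearest to $v_i(\chi(x))$. These laws are continuous because the windows are nondegenerate. Set $k_i=0$ on $Z$ and extend continuously to $X$.

By (7), at every point of $X_0\cup Z$ some law has a reference successor at least $5\rho$ from $O$. By (9), the set
$$C=X_0\cup\{y\in Z:\operatorname{dist}_\infty(y,O)\ge2\rho\}$$
satisfies (2) at level $2\rho$. Lemma 1 gives a polynomial design at level $\rho$.

*Proof of (ii).* We have $\Phi(x,u)\in\Gamma(x,u)+\varepsilon\mathbb B$. At each $x\in X_0$, some law therefore produces a value free at $\theta(x)$, hence at $\theta^\sigma$ for every $\sigma\ni x$. ∎

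A labelling *encodes* a bilinear system if it has a standard $q$-solution when the system is solvable, and no $q$-solution otherwise.

### B. One or Two Laws

**Lemma 4.** From any bilinear system one can compute an encoding labelling for Template I with $q=1$, and for Template II with $d=1$ and $q=2$.

*Proof. Step 1: group equations.* Let $F$ be the free group on $a,b$. For nonempty $J\subseteq\{a,b\}$, let $F_J$ be the quotient that deletes the letters outside $J$.

Represent each $\alpha_i$ by the exponent sum of $a$ in an unknown element of $F$, and each $\beta_j$ by that of $b$ in another. Linear equations become equations in $F_{\{a\}}$ or $F_{\{b\}}$.

Two elements of $F$ commute exactly when they are powers of one element. Hence two integer vectors are the exponent vectors of some commuting pair exactly when their determinant vanishes. An equation of the third kind is thus expressed by new commuting unknowns with exponent vectors $(\alpha_i,-\beta_{j'})$ and $(\alpha_{i'},\beta_j)$.

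Equations $\xi\xi'=1$ create inverses and copies with larger indices. We obtain an equivalent system in which every equation reads

$$\xi_{i_1}\cdots\xi_{i_l}\,g=1\ \text{ in }F_J,\qquad i_1<\dots<i_l,\quad g\in\{1,a^{-1},b^{-1}\}.\tag{10}$$

*Step 2: a common planar picture.* For Template I, let $\varphi=v_1$. For Template II, let
$$\varphi=(\min\{v_1,v_2\},\max\{v_1,v_2\})-(1,2).$$
The boundaries of $Q_a=[0,1]^2$ and $Q_b=[1,2]^2$, based at $(1,1)$, identify $F$ with $\pi_1(\mathbb R^2\setminus\{p_a,p_b\})$. Let $\Xi_J$ be $Q_a\cup Q_b$ with the interior of $Q_j$ removed for each $j\in J$. Then $\pi_1(\Xi_J)=F_J$.

Define $\theta^{\{a,b\}}$ as $(2,2,2,2,0,0)$ in Template I and as $(1,1,1,1)$ in Template II. To obtain $\theta^J$ with $a\notin J$, raise $\theta_5$, respectively $\theta_2$, to 2. For $b\notin J$, raise $\theta_6$, respectively $\theta_3$. By inspection of the obstacles, at $\theta^J$ every solution avoids $p_j$ for $j\in J$, and every value in $\Xi_J$ meets the requirement for a standard solution.

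We can also *pin* a path $\psi$ that is constant at $(1,1)$ or runs once around one square.

- In Template I, subdivide at lattice points. Use the $\frac14$-neighborhood of each lattice vertex or edge, in the maximum norm, as its window. Set $\theta_5=\theta_6=0$.
- In Template II, translate by $(1,2)$ and subdivide at midpoints of lattice edges. A piece through $(i,j)$ receives $\mathbf 1_{\{i,j\}}$, and a midpoint receives the indicator of its integer coordinate. The endpoints receive $\mathbf 1_{\{2,3\}}$.

These settings are at most $\theta^{\{a,b\}}$, and $\psi$ is standard for them. They confine every solution to simply connected sets that contain the corresponding pieces of $\psi$, omit both punctures, and are nested along faces. In Template I, these sets are boxes. In Template II, the sorted pairs with a coordinate in one lane form two intersecting convex sets, and two such unions meet in a rectangle.

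*Step 3: embedding.* On a line through the cube, choose disjoint segments $I_1<I_2<\cdots$, one for each unknown. Give each equation (10) its own half-plane bounded by this line, which is possible since $n\ge3$. In it, draw a comb-shaped polygon meeting the line exactly in $I_{i_1},\dots,I_{i_l}$.

The boundary of the comb consists of these segments, short arcs between consecutive segments, and one return arc. Pin the short arcs to the constant path and the return arc to $g$. Give the open segments the setting $\theta^{\{a,b\}}$, each open comb its setting $\theta^J$, and everything else the top setting. Triangulating gives a labelling.

Given a solution of (10), map $I_i$ to a loop in $\Xi_{\{a,b\}}$ representing $\xi_i$, and follow the pinned paths on the arcs. By (10), this map extends over each comb into $\Xi_J$. A Tietze extension into $[0,2]^2$ gives a standard solution. In Template II, we take $(v_1,v_2)=\varphi+(1,2)$.

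Conversely, on the union of the arcs, any solution is homotopic to the pinned paths in the twice-punctured plane. To see this, join the values at each vertex within its confining set and fill in the edges by simple connectivity. Extend the homotopy over the segments, and then over each comb within the plane punctured at $p_j$, $j\in J$. The segments now carry loops, and the combs show that their classes satisfy (10). ∎

### C. Three or More Laws

**Lemma 5.** Suppose a Template II labelling has settings $\mathbf 1_{J(x)}$ on a subcomplex $K$, where $J(x)$ belongs to the smallest simplex containing $x$, and the top setting elsewhere. The following are equivalent:

1. a $q$-solution exists;
2. a standard $q$-solution exists;
3. there is a continuous map $\varphi$ from $K$ to the $(q-1)$-skeleton of the simplex on $\{1,\dots,d+3\}$, with $\varphi(x)$ supported in $J(x)$.

*Proof.* Given a solution, the open sets
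$$V_{ij}=\{x\in K:\ j\in J(x),\ v_i(x)\text{ lies in lane }j\}$$
cover $K$, and each point lies in at most $q$ of them. Take a subordinate partition of unity and assign the weight of $V_{ij}$ to vertex $j$. This defines $\varphi$.

Given $\varphi$, compose it with the functions (4) on the skeleton, taking $u_\tau$ to be the number of a vertex of $\tau$. At each point, some function equals an integer in $J(x)$. Extending into $[0,d+4]$ gives a standard solution. ∎

**Lemma 6.** If $q\ge3$ and $n\ge2q-2$, one can compute from any bilinear system an encoding labelling for Template II with $d=q-1$.

*Proof.* Here $d\ge2$ and $n\ge2d\ge d+2$. Multiply each equation of the second kind by a new unknown from the other family, required to equal 1. Apart from requirements that an unknown equal 1, the system now reads

$$\sum_{(i,j)\in P_e}\alpha_i\beta_j=0,\qquad e=1,2,\dots,\tag{11}$$

with pairwise disjoint sets $P_e$.

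*Step 1: the labelling.* For large $N$, use the unit grid on $[0,N]^d\times[0,N]^d$, with coordinates $(s,t)$, rescaled into the $n$-cube. Use the top setting outside this set. Let $D_i$ be the unit $d$-cube with lowest corner $(2i,0,\dots,0)$, and call $D_i\times D_j$ a *crossing*.

*Room $e$* consists of the grid cubes whose lowest corners have $(s_1,s_2,t_1,t_2)$ equal to

$$(2i,l,2j,0)\quad\text{with }(i,j)\in P_e,\ 0\le l\le e,\qquad\text{or}\qquad(\ast,e,\ast,1),$$

and all other coordinates zero. Here $\ast$ is arbitrary. Different rooms share no cube. Each room is connected through facets and contains exactly the crossings in $P_e$. Its *inside* consists of its open cubes and the open facets shared by two of them.

Let $J_a=\{1,\dots,d+2\}$ and $J_b=\{2,\dots,d+3\}$. Label each point by the first applicable rule:

1. inside a room, use $\mathbf 1_{J_a\cup J_b}$;
2. in any other open crossing, use the top setting;
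3. if $s\in\bigcup_i\operatorname{int}D_i$, use $\mathbf 1_{J_a}$;
4. if $t\in\bigcup_j\operatorname{int}D_j$, use $\mathbf 1_{J_b}$;
5. otherwise, use $\mathbf 1_{\{2\}}$.

These settings do not increase on passing to a face. Let $S_a,S_b$ be the boundaries of the simplices on $J_a,J_b$. They are $d$-spheres, which we orient and base at vertex 2.

If $\alpha_i=1$ is required, choose a simplicial map $\psi:(D_i,\partial D_i)\to(S_a,2)$ of degree one. On $D_i\times\{0\}$, lower the setting of each simplex to the indicator of the vertices of its image. Every map in Lemma 5 is linearly homotopic to $\psi$ there. Treat the requirements $\beta_j=1$ in the same way, and triangulate compatibly.

*Step 2: the obstruction in a room.* For a map $g$ from the $(2d-1)$-skeleton of a room to $S^d\vee S^d$, set

$$\omega(g)=\sum_{\text{cubes }\sigma}[g|_{\partial\sigma}]\in\pi_{2d-1}(S^d\vee S^d).$$

Base points are immaterial since $d\ge2$. Changing $g$ on an open shared facet adds an element to one summand and subtracts it from another. Every element can be transferred in this way. Hence these changes preserve $\omega$. If $\omega=0$, transfers along a spanning tree make every summand zero, and the modified map extends over the room.

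*Step 3: from integers to laws.* Given an integer solution, choose $\phi_a:[0,N]^d\to S_a$ of degree $\alpha_i$ on $D_i$ and equal to the base point elsewhere. Use $\psi$ where it was prescribed. Define $\phi_b$ likewise.

Outside the open crossings, $g(s,t)=(\phi_a(s),\phi_b(t))$ takes values in $S_a\vee S_b$. On the boundary of $D_i\times D_j$, it represents $\alpha_i\beta_j$ times the Whitehead product of the two spheres. Other cubes contribute zero. By (11), $\omega(g)=0$ in every room.

Modify and extend $g$ inside the rooms, and compose with the natural map $S_a\vee S_b\to S_a\cup S_b$. Lemma 5 gives a standard solution.

*Step 4: from laws to integers.* Let $\varphi$ be as in Lemma 5. Choose a $d$-face of $S_a$ containing vertex 1 and a $d$-face of $S_b$ containing vertex $d+3$. Collapse the complement of their interiors in the $d$-skeleton. Composing $\varphi$ with this collapse gives a map $g=(g_a,g_b)$ into $S^d\vee S^d$. It is defined on every room, so $\omega(g)=0$.

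On the $(2d-1)$-skeleton of the grid, replace $g_a$ by the base point wherever $s\notin\bigcup_i\operatorname{int}D_i$. Do the same for $g_b$ and $t$. Only open shared facets of rooms are affected, and the replaced component was already constant on their boundaries. The new map is therefore continuous and still has $\omega=0$.

Let $\alpha_i$ be the degree of the new $g_a$ on $D_i\times\{t\}$, for a lattice point $t$. It is independent of $t$, because the product of $D_i$ with an edge has dimension $d+1\le2d-1$. Define $\beta_j$ similarly. The prescribed degrees equal 1.

The linking number of the preimages of generic points in the two spheres is a homomorphism $\pi_{2d-1}(S^d\vee S^d)\to\mathbb Z$. It vanishes on the boundary of any cube that is not a crossing, since one component of the map is constant there.

On the boundary of a crossing, the preimages lie in the two solid tori $D_i\times\partial D_j$ and $\partial D_i\times D_j$. They are homologous there to $\alpha_i$ and $\beta_j$ times the respective core spheres, which link once. The linking number is thus $\pm\alpha_i\beta_j$, with the same sign for all crossings. Applying the homomorphism to $\omega=0$ gives (11). ∎

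We can now state the central result.

**Theorem 3 (Sharp Threshold).** For $n\ge3$, an algorithm solves Problem 1 if and only if

$$2q\ge n+3\qquad\text{or}\qquad m=q=1.$$

In all other cases with $n\ge3$, the problem remains unsolvable for suitable fixed $X$, $\Upsilon$, $\varepsilon$ and $\eta$, with $\eta/\varepsilon$ as large as desired. Moreover, among instances having a polynomial $q$-law design at level $\varepsilon+\eta$, the least degree of such a design at level $\varepsilon$ has no computable bound.

*Proof.* Sufficiency is Theorem 2. The remaining cases are:

- $q=1$ and $m\ge2$;
- $q=2$;
- $q\ge3$ and $n\ge2q-2$.

Lemmas 4 and 6 encode every bilinear system in these cases. Apply Lemma 3 with any rational $0<\varepsilon\le\rho/5$, and put $\eta=\rho-\varepsilon$.

If the system is solvable, a polynomial design at level $\varepsilon+\eta$ exists, so the algorithm must return a design. If it is unsolvable, no continuous design at level $\varepsilon$ exists, so the algorithm must answer negatively. This contradicts Lemma 2.

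Finally, a computable degree bound would let Tarski's procedure solve Problem 1. ∎

**Remark 2.** The proof also applies with $\Sigma=\{\tilde A_0\}$, so exact identification does not remove the undecidability. In the negative instances, every choice of $q$ continuous laws can be driven into $X_1$ in one step. Continuous neural-network laws therefore fail as well.

## V. Case Studies

Both benchmarks of [1] have one input. With bounded inputs and our rank condition, such systems are covered by Theorems 1 and 2. Two analytical examples show what else can occur.

**A system that needs $n+1$ laws.** Let $n\ge3$ and use Template II with $d=n-2$, which has $n+1$ lanes. Place an $n$-simplex in the cube. Label each face by the indicator of its vertex set, and use the top setting elsewhere.

By Lemma 5, the identity map gives a standard $(n+1)$-solution. An $n$-solution would give a map from the simplex to its boundary that sends each proper face into itself. Its restriction to the boundary would be both homotopic to the identity and null-homotopic, which is impossible.

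Lemma 3 therefore yields data admitting $n+1$ polynomial laws at level $\rho$, but no $n$ continuous laws at level $\varepsilon$. The number of laws in Theorem 1 is optimal for $n\ge3$.

**A system that needs very high degree.** Take $n=3$, $m=2$ and $q=1$. Encode
$$t_0=2,\qquad t_{i+1}=t_i^2\quad(0\le i<j)$$
using Lemma 4. The labelling has $O(j)$ combs, and the resulting instance has a polynomial design at level $\rho$.

Consider any polynomial one-law design at level $\varepsilon$. On the segment representing $t_j$, the path $\varphi$ winds $2^{2^j}$ times around $p_a$, up to less than half a turn at its ends. It therefore crosses the diagonal at least $2^{2^j}$ times.

The windows on this segment are squares centered at $(1,1)$. Each crossing is thus a zero of the difference of the two input components. That difference is a nonzero polynomial on the segment, so the controller has degree at least $2^{2^j}$.

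## VI. Conclusion

Under box constraints and a full-rank data condition, we determined when a polynomial R-CBC and its R-SC can be designed by a method that is complete up to a margin. With at least three states, this is possible exactly when $2q\ge n+3$ or $m=q=1$. With $n+1$ laws, polynomial designs match arbitrary certified controllers up to the margin. Hence no refinement of single-law SOS synthesis can be conclusive for all systems with three states and two inputs. The case of two states and two laws remains open, as do efficient algorithms in the decidable range.
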